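\documentclass{siamart190516}

\usepackage{amsmath,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sV}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Universal Approximation Theorems for Neural Operators with One Channel and One Fourier Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The usual universal approximation theorems for neural operators let the number of channels or the number of Fourier modes grow with the accuracy. We prove that neither has to exceed one. For a continuous, piecewise $\cC^2$ activation function $\sigma$, networks made of scalar layers $v\mapsto\sigma(av+c\int v+b(x))$ uniformly approximate every continuous operator on every compact set of continuous functions if and only if $\sigma$ is not affine. The inputs are not truncated. For smooth activation functions the biases can be affine, so that a layer has $d+3$ real parameters on a $d$-dimensional domain. We also determine the cost in depth, for smooth non-polynomial $\sigma$ and general biases. Any neural operator with finite-rank output that computes $R$ integrals in total is a limit of one-channel networks of depth $7R+1$, however large its pointwise layers are. The worst-case error of width $w$ and depth $L$ for Lipschitz operators on the unit ball of $\cC^\alpha$ is $(wL)^{-\alpha/d}$, up to absolute constants.
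\end{abstract}

\section{Introduction}
A universal approximation theorem (UAT) for a family of neural networks (NNs) identifies which features of an architecture must grow for the error to tend to zero. For functions of finitely many variables, one may fix the depth and increase the width~\cite{pinkus}, or fix the width and increase the depth~\cite{hanin,kidger}. For operators between function spaces, a theorem of the first kind was proved in~\cite{chen} and underlies DeepONets~\cite{deeponet}. A theorem of the second kind meets an obstacle. The input function is sampled at $m$ sensors, $m$ grows with the accuracy, and a first layer with fewer than $m$ neurons discards some of the samples' information.

Yu, Becquey, Halikias, Mallory, and Townsend~\cite{yu} sought an operator NN whose width does not depend on the number of sensors. They reach width five by rounding the samples and storing their digits in one neuron. The rounding is done by $m$ discontinuous neurons that are not counted in the width, and the depth is not estimated. Digit encoding also gives efficient narrow approximations of finite-dimensional ReLU NNs~\cite{vardi}. This leaves open how narrow a continuous operator NN can be, and how much depth it then needs.

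We answer both questions for neural operators~\cite{kovachkiNO}, in which each hidden neuron, or \emph{channel}, holds a function on the domain. The best-known example is the Fourier neural operator (FNO)~\cite{fno}. Its UAT in~\cite{klm} uses unboundedly many channels and Fourier modes. It is shown in~\cite{lls} that the zeroth mode, i.e., the spatial average, is enough if the number of channels is unbounded. Conversely, a continuum of hidden neurons is universal when the integral kernels are unrestricted~\cite{guss}. Bounds on the number of channels that do not depend on the accuracy are known for transformers~\cite{furuya}, for convolutional NNs on a fixed finite grid~\cite{lin}, and for a particular operator when the rank of the kernels grows~\cite{kow}. We are not aware of an earlier UAT with one channel and one mode.

With one channel there is no room for the registers that carry the input in~\cite{kidger,yu}. Our substitute is to use the mean of the channel as an accumulator and its mean-zero part as a memory. An averaging layer rescales these two parts independently. If one part is made much larger than the other, then a single application of the activation function transfers one number between them and, in the limit, does nothing else. Thus, many numbers are stored in one neuron, as in~\cite{yu}, but they are separated by their positions in the domain and no rounding is needed.

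Throughout, $\sK\subset\R^d$ is the closure of a bounded, nonempty open set, $\mu$ is the normalized Lebesgue measure on $\sK$, and $\cC(\sK)$ has the uniform norm. We write $\bar v=\int v\,d\mu$ and $v^\circ=v-\bar v$. An \emph{affine layer with $M$ modes} acts on vector-valued functions by
\[
(Av)(x)=\mathbf Wv(x)+\sum_{i=1}^M\mathbf U_i(x)\int e_iv\,d\mu+b(x),
\]
where $\mathbf W$ is a matrix, and the matrices $\mathbf U_i$, the scalars $e_i$, and the bias $b$ are continuous functions of $x$. For a continuous activation function $\sigma:\R\to\R$, a \emph{neural operator of depth $L$} is a map $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0$. Its \emph{width} is the largest number of channels to which $\sigma$ is applied. The FNOs of~\cite{klm} have this form, with trigonometric $e_i$ and $\mathbf U_i$. Borrowing the name from~\cite{lls}, we speak of an \emph{averaging neural operator} (ANO) if every layer has the form $Av=\mathbf Wv+\mathbf U\bar v+b$ with constant $\mathbf U$. An ANO of width one computes
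\[
v_0=u,\qquad v_{\ell+1}(x)=\sigma\big(a_\ell v_\ell(x)+c_\ell\bar v_\ell+b_\ell(x)\big),\qquad 0\le\ell<L,
\]
and returns $a_Lv_L+c_L\bar v_L+b_L$, where $a_\ell,c_\ell\in\R$. There are no lifting or projection networks in which width could be hidden.

\paragraph{Main Contributions.}
We prove that ANOs of width one are universal for every non-affine, piecewise $\cC^2$ activation function, including ReLU and polynomials (see Theorem~\ref{thm.main}). For smooth or strictly monotone activation functions, affine biases are enough. For smooth non-polynomial ones, a single channel simulates any neural operator with finite-rank output at a linear cost in depth (see Theorem~\ref{thm.simulate}), and the worst-case error for Lipschitz operators is governed by the product of width and depth (see Theorem~\ref{thm.lower} and Corollary~\ref{cor.rate}). With affine biases, polynomial surrogates are simulated with polynomially many parameters (see Theorem~\ref{thm.params}). Lastly, we find the exact minimal width for vector-valued functions and for constant biases (see Corollary~\ref{cor.width}).

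\section{Necessity of Depth for Narrow Neural Operators}\label{sec.lower}

We begin with a benchmark for our constructions. For $0<\alpha\le1$, let $\sV_\alpha$ be the set of functions on $[0,1]^d$ with $\norm u\le1$ and $\abs{u(x)-u(x')}\le\norm{x-x'}_\infty^\alpha$. The next proof adapts the Borsuk--Ulam argument for nonlinear widths~\cite{devore}.

\begin{theorem}\label{thm.lower}
Let $\sK=[0,1]^d$ and $G(u)(x)=u(1-x_1,x_2,\ldots,x_d)$. Every neural operator $\Psi$ of width $w$ and depth $L$ with $M$ modes satisfies
\[
\sup_{u\in\sV_\alpha}\norm{G(u)-\Psi(u)}\ge\tfrac1{16}\big(wM(L+1)\big)^{-\alpha/d}.
\]
\end{theorem}

\begin{proof}
The layers of $\Psi$ compute at most $R=wM(L+1)$ scalar integrals. These form a continuous map $u\mapsto E(u)\in\R^R$, and $\Psi(u)(x)$ is determined by $x$, $u(x)$, and $E(u)$. Let $k=\lfloor R^{1/d}\rfloor+1$, and divide $[0,1/2]^d$ into $k^d$ equal cubes $Q_i$. For $z\in\R^{k^d}$ with $\norm z_\infty=1$, the function
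\[
u_z(x)=\frac12\sum_iz_i\operatorname{dist}_\infty(x,\R^d\setminus Q_i)^\alpha
\]
lies in $\sV_\alpha$. Since $k^d>R$, the Borsuk--Ulam theorem gives a $z$ with $E(u_z)=E(-u_z)$. Both inputs vanish on $\{x_1\ge1/2\}$, so their outputs agree there. Choose $i$ with $\abs{z_i}=1$. At the reflected center of $Q_i$, the two targets are $\pm\frac12(4k)^{-\alpha}$. One of the two errors is therefore at least $\frac12(4k)^{-\alpha}\ge\frac1{16}R^{-\alpha/d}$.
\end{proof}

With one channel and one mode, accuracy $\varepsilon$ thus requires a depth of order $\varepsilon^{-d/\alpha}$, which is the number of sensors needed to resolve $\sV_\alpha$. We show below that this depth is also sufficient, even for nonlinear operators.

\section{Construction of the One-Channel Neural Operator}\label{sec.construct}

Let $\sV\subset\cC(\sK)$ be compact and $G:\sV\to\cC(\sK)$ be continuous. By Theorem~5 of~\cite{chen}, $G$ is a uniform limit on $\sV$ of operators
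\begin{equation}\label{eq.H}
H(u)=\sum_{k=1}^nF_k\big(u(x_1),\ldots,u(x_m)\big)\,\psi_k,
\end{equation}
where $x_j\in\sK$, $\psi_k\in\cC(\sK)$, and $F_k:\R^m\to\R$ is continuous. Every DeepONet has this form. We also use the following version of the classical UAT~\cite[Section~3]{pinkus}.

\begin{lemma}\label{lem.ridge}
If $\sigma$ is continuous and non-polynomial, and $U\subset\R^m$ is open and nonempty, then the functions $z\mapsto\sigma(\xi\cdot z+\theta)$ with $\xi\in U$ and $\theta\in\R$ span a dense subspace of $\cC(\R^m)$, for uniform convergence on compact sets.
\end{lemma}

\begin{proof}
By Schwartz's theorem~\cite{schwartz}, the closed complex span of the translates of $\sigma$ is the closed span of the functions $t^je^{\lambda t}$ that it contains. It therefore contains some $e^{\lambda t}$ with $\lambda\ne0$, either directly or because it contains all polynomials. A compactly supported measure that annihilates $e^{\lambda\xi\cdot z}$ for all $\xi\in U$ is zero, since its Laplace transform is entire.
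\end{proof}

\subsection{Reading from and Writing to a Single Channel}

It is convenient to work with limits of networks.

\begin{definition}
Let $\cN_L$ be the set of continuous operators $\cC(\sK)\to\cC(\sK)$ that can be uniformly approximated on each compact set by ANOs of width one and depth at most $L$. We write $\cN$ if the depth is unrestricted. The sets $\cA_L$ and $\cA$ are defined in the same way, using only affine biases $b(x)=\beta\cdot x+\beta_0$.
\end{definition}

These sets are closed under uniform limits on compact sets. Moreover, if $F\in\cN_L$ and $F'\in\cN_{L'}$, then $F'\circ F\in\cN_{L+L'}$. To see this, first approximate $F'$ on $F(\sV)$ by a network $\Psi'$. Since $\Psi'$ is continuous and $F(\sV)$ is compact, $\Psi'\circ\Psi$ is close to $\Psi'\circ F$ on $\sV$ once $\Psi$ is close enough to $F$. The two adjacent affine layers merge into one. The same argument applies to $\cN$, $\cA_L$, $\cA$, and to networks with several channels.

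We call $\sigma$ \emph{curved} if it is $\cC^2$ near a point $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$, and we then set $\kappa=\sigma''(t_0)/\sigma'(t_0)$. Examples are GELU, tanh, sigmoid, softplus, ELU, and all non-affine polynomials. For $f\in\cC(\sK)$ and a bounded linear functional $\nu$, let $f\otimes\nu$ be the operator $v\mapsto\nu(v)f$. Finally, let
\[
S_sv=s\bar v+v^\circ,\qquad s\in\R,
\]
which is an averaging layer.

\begin{lemma}\label{lem.linear}
Let $\sigma$ be curved. Every operator $I+f\otimes\nu$ belongs to $\cN_3$, and every bounded linear operator of rank $m$ on $\cC(\sK)$ belongs to $\cN_{3m}$.
\end{lemma}

\begin{proof}
Let $g\in\cC(\sK)$ have mean zero, and consider the ANO of depth one
\begin{equation}\label{eq.X}
X_\delta v=\frac{\sigma(t_0+\delta g/\kappa+\delta^3v)-\sigma(t_0+\delta g/\kappa)}{\delta^3\sigma'(t_0)}.
\end{equation}
By the mean value theorem, $X_\delta v=(1+\delta g+o(\delta))v$ as $\delta\to0^+$, uniformly for $\norm v=\mathcal O(1/\delta)$. Hence, uniformly for bounded $v$,
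\[
X_\delta S_{1/\delta}v=\bar v/\delta+v^\circ+\bar vg+o(1),\qquad
X_\delta S_\delta v=\delta\bar v+v^\circ+\delta gv^\circ+o(\delta).
\]
Undoing the scaling of the mean gives
\begin{equation}\label{eq.rw}
S_\delta X_\delta S_{1/\delta}v\to v+\bar vg,\qquad
S_{1/\delta}X_\delta S_\delta v\to v+\int gv\,d\mu.
\end{equation}
The first limit writes the mean into the memory, and the second reads from the memory into the mean. Both belong to $\cN_1$.

Now let $\nu$ have a continuous density $h$. Applying $S_{1+\bar h}$ and then reading with $g=h^\circ$ shows that $I+1\otimes\nu\in\cN_1$. Compact subsets of $\cC(\sK)$ are equicontinuous. On such a set, every bounded functional is a uniform limit of finite combinations of point evaluations, and these are uniform limits of functionals with continuous densities. Thus, $I+1\otimes\nu\in\cN_1$ for every $\nu$.

Suppose that $\bar f=1$. The operator $W=I+(f-1)\otimes\mu$ and its inverse $I-(f-1)\otimes\mu$ are in $\cN_1$ by~\eqref{eq.rw}. As $W1=f$, we obtain
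\[
I+f\otimes\nu=W\big(I+1\otimes(\nu\circ W)\big)W^{-1}\in\cN_3.
\]
The case $\bar f\ne0$ follows by rescaling $f$ and $\nu$. If $\bar f=0$, we add a small constant to $f$ and pass to the limit.

Finally, let $T_j=\sum_{i\le j}f_i\otimes\nu_i$ for $0\le j\le m$. Each $T_j$ has finite spectrum, so every $\delta I+T_j$ is invertible for small $\delta>0$, and
\[
\delta I+T_j=(\delta I+T_{j-1})\Big(I+\big((\delta I+T_{j-1})^{-1}f_j\big)\otimes\nu_j\Big).
\]
By induction, $\delta I+T_m\in\cN_{3m}$. Letting $\delta\to0$ gives $T_m\in\cN_{3m}$.
\end{proof}

\subsection{Simulating Wide Operator NNs}

Lemma~\ref{lem.linear} lets us place the hidden neurons of a wide NN at different points of $\sK$ and activate all of them at once.

\begin{theorem}\label{thm.deeponet}
Let $\sigma$ be curved and $H$ be as in~\eqref{eq.H}. Then $H\in\cN$. If $\sigma$ is also non-polynomial, then for every $w\ge1$, $H$ can be uniformly approximated on each compact set by ANOs of width $w$ and depth at most $3\lceil m/w\rceil+3\lceil n/w\rceil+1$.
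\end{theorem}

\begin{proof}
Let $\sigma$ be non-polynomial. On the compact set of sample vectors, approximate each $F_k(z)$ by $\sum_{i=1}^Nc_{ki}\sigma(\xi_i\cdot z+\theta_i)$. Take distinct points $p_1,\ldots,p_N\in\sK$ and continuous functions with $f_j(p_i)=\xi_{ij}$ and $b(p_i)=\theta_i$. Define
\[
T_1u=\sum_{j=1}^mu(x_j)f_j,\qquad T_2v=\sum_{k=1}^n\Big(\sum_{i=1}^Nc_{ki}v(p_i)\Big)\psi_k.
\]
Then $T_2\sigma(T_1u+b)$ approximates $H(u)$. Split $T_1$ into $w$ operators of rank at most $\lceil m/w\rceil$, apply Lemma~\ref{lem.linear} to each in its own channel, and add the results. Channels of unequal depth are padded with the layer
\begin{equation}\label{eq.Q}
Q_\delta v=\frac{\sigma(t_0+\delta v)-\sigma(t_0)}{\delta\sigma'(t_0)}=v+\frac{\kappa\delta}2v^2+o(\delta).
\end{equation}
Treating $T_2$ in the same way gives the stated depth.

If $\sigma$ is a polynomial, replace the middle activation by an iterate $\tau=\sigma\circ\cdots\circ\sigma$. Differentiating in $\xi$ at $\xi=0$ shows that the functions $\tau(\xi\cdot z+\theta)$ span all polynomials of degree at most $\deg\tau$. This degree can be made arbitrarily large, so again $H\in\cN$.
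\end{proof}

The number $N$ of hidden neurons does not appear in the depth. Consequently, Theorem~\ref{thm.lower} is sharp for ANOs of every shape.

\begin{corollary}\label{cor.rate}
Let $\sK=[0,1]^d$, let $\sigma$ be curved and non-polynomial, and let $w\ge1$ and $L\ge7$. Then
\[
\tfrac1{32}(wL)^{-\alpha/d}\le\sup_G\,\inf_\Psi\,\sup_{u\in\sV_\alpha}\norm{G(u)-\Psi(u)}\le108\,(wL)^{-\alpha/d},
\]
where $G$ ranges over the $1$-Lipschitz maps $\sV_\alpha\to\sV_\alpha$, and $\Psi$ over the ANOs of width at most $w$ and depth at most $L$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm.lower}. Let $q=(wL/12)^{1/d}$. If $q<2$, then $\Psi=0$ gives the upper bound. Otherwise, let $k=\lfloor q\rfloor-1\ge q/3$. Let $x_1,\ldots,x_m$ be the uniform grid of mesh $1/k$, let $\psi_j$ be its multilinear hat functions, and put $Zu=(u(x_j))_j$. The functions
\[
F_j(z)=\inf_{u'\in\sV_\alpha}\big(G(u')(x_j)+\norm{z-Zu'}_\infty\big)
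\]
are continuous. Since $\norm{u-u'}\le\norm{Zu-Zu'}_\infty+2k^{-\alpha}$ on $\sV_\alpha$, the value $F_j(Zu)$ is within $2k^{-\alpha}$ of $G(u)(x_j)$. Thus, $\sum_jF_j(Zu)\psi_j$ is within $3k^{-\alpha}\le108(wL)^{-\alpha/d}$ of $G(u)$. As $m=(k+1)^d\le wL/12\le w\lfloor(L-1)/6\rfloor$, Theorem~\ref{thm.deeponet} applies with depth at most $L$.
\end{proof}

Corollary~\ref{cor.rate} concerns the worst operator. A particular operator might be much cheaper for a wide FNO, which does not sample its input but integrates nonlinear functions of it, chosen in light of earlier integrals. We now show that one channel can imitate this as well.

\begin{definition}
An operator $H$ \emph{uses $R$ integrals} if $H(u)=\sum_{k=1}^RE_k(u)\psi_k$ with $\psi_k\in\cC(\sK)$, possibly zero, and
\[
E_k(u)=\int\varphi_k\big(x,u(x),E_1(u),\ldots,E_{k-1}(u)\big)\,d\nu_k(x),
\]
where each $\varphi_k:\sK\times\R^k\to\R$ is continuous and each $\nu_k$ is a finite signed measure.
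\end{definition}

The operator~\eqref{eq.H} uses $m+n$ integrals. A neural operator of width $w$ and depth $L$ with $M$ modes, followed by a bounded linear map of rank $n$, uses $wM(L+1)+n$ integrals. This remains true if arbitrary continuous pointwise maps, such as the lifting and projection networks of~\cite{lls}, are inserted between its layers of $w$ channels.

\begin{theorem}\label{thm.simulate}
Let $\sigma$ be curved and non-polynomial. Every operator that uses $R$ integrals belongs to $\cN_{7R+1}$.
\end{theorem}

\begin{proof}
Fix a compact set $\sV$ and a nonempty open interval $J$ of values taken by $\sigma'$ near $t_0$. A \emph{$k$-register} is a function on $\sV$ of the form
\[
u\mapsto a\,u(x)+\sum_{j\le k}\xi_jE_j(u),\qquad a\in J,\quad x\in\sK,\quad\xi_j\in\R.
\]
A \emph{stage} is a map $\R^N\to\R^N$ of the form
\[
z\mapsto(I+fg^\top)\big(s\,\sigma(\delta z+\theta)+\theta'\big),\qquad s,\delta\in\R,\quad f,g,\theta,\theta'\in\R^N.
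\]
We claim that, for $k=R,R-1,\ldots,0$, the vector $E=(E_1,\ldots,E_R)$ is a uniform limit on $\sV$ of maps $B\circ\Phi\circ z$, where $z$ is a finite vector of $k$-registers, $\Phi$ is a composition of $R-k$ stages, and $B$ is linear.

For $k=R$, take $z_j=a\,u(x)+\Lambda E_j$ and $B=\Lambda^{-1}I$ with $\Lambda$ large. Now fix an approximation $B\circ\Phi\circ z$ for some $k\ge1$. Write $z=z'+E_k\xi$, where $z'$ is a vector of $(k-1)$-registers. First choose $\delta>0$ so that $Q_\delta z'$ is close to $z'$ on $\sV$. Next, replace $\nu_k$ by a finite combination of point masses, which changes $E_k$ arbitrarily little because the integrands form a compact family. At each of these points $x$, apply Lemma~\ref{lem.ridge} to $\varphi_k(x,\cdot)$ with $U=\delta J\times\R^{k-1}$. This approximates $E_k$ by a sum $\sum_ic_i\sigma(\delta z_i''+\theta_i)$, in which every $z_i''$ is a $(k-1)$-register.

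Define a stage on the vector $(z',z'')$ with this $\delta$ and with $s=1/(\delta\sigma'(t_0))$. On the first block, the two biases are $t_0$ and $-s\sigma(t_0)$. On the second block, they are $\theta_i$ and $0$. Let $f=(\xi,0)$ and $g=(0,c/s)$. The first block of the output is
\[
Q_\delta z'+\Big(\sum_ic_i\sigma(\delta z_i''+\theta_i)\Big)\xi,
\]
which is as close to $z$ as we wish. Extend $B$ and the vectors in the stages of $\Phi$ by zeros, so that the second block has no further effect. Since $B\circ\Phi$ is continuous, the claim holds for $k-1$.

For $k=0$, the registers are $z_i=a_iu(p_i)$. By equicontinuity, we may move the points $p_i$ slightly to make them distinct. Choose $b\in\cC(\sK)$ with $\sigma'(b(p_i))=a_i$. For small $\eta$, the depth-one network $v=(\sigma(b+\eta u)-\sigma(b))/\eta$ has $v(p_i)$ close to $z_i$. Each stage is carried out exactly on the values $(v(p_i))_i$ by an element of $\cN_4$: interpolate $f$, $\theta$, and $\theta'$ by continuous functions, and use Lemma~\ref{lem.linear} with $\nu(v)=\sum_ig_iv(p_i)$. Applying $B$ to the final values and summing against the $\psi_k$ is a linear operator of rank at most $R$. The total depth is $1+4R+3R$.
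\end{proof}

For a real-valued $G$, viewed as an operator with constant outputs, this determines the required depth up to a constant factor. Let $R_\varepsilon$ be the least number of integrals, and $L_\varepsilon$ the least depth of a one-channel ANO, that gives an error below $\varepsilon$ on $\sV$. Evaluating an ANO at one point uses $L+2$ integrals, so
\[
R_\varepsilon-2\le L_\varepsilon\le7R_\varepsilon+1
\]
for every such $G$ and every $\varepsilon>0$.

\subsection{Removing the Bias Functions}

So far, a layer may contain an arbitrary bias function, and hence arbitrarily many parameters. We can generate these functions from affine ones without a second channel. The mechanism resembles the generation of polynomials by Lie brackets in ensemble control~\cite{khaneja}.

\begin{lemma}\label{lem.bias}
If $\sigma$ is curved, then $\cA=\cN$. Moreover, if $b$ is a polynomial of degree at most $D\ge1$, then $v\mapsto v+b$ belongs to $\cA_L$ with $L=\mathcal O(D^{d+3})$.
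\end{lemma}

\begin{proof}
Let $c(b)$ be the least $L$ such that $v\mapsto v+b$ is in $\cA_L$. Then $c(b)=0$ for affine $b$, and $c(b+b')\le c(b)+c(b')$. Conjugating by a scalar gives $c(sb)\le c(b)$. By Taylor's theorem,
\[
\frac{\sigma(t_0+\delta b+\delta^2v)-\sigma(t_0)-\delta\sigma'(t_0)b}{\delta^2\sigma'(t_0)}\to v+\frac\kappa2b^2
\]
uniformly for bounded $v$, so $c(b^2)\le2c(b)+1$. Polarization gives $c(bb')\le4c(b)+4c(b')+2$. By repeated halving, a monomial of degree at most $D$ has $c=\mathcal O(D^3)$, and there are $\mathcal O(D^d)$ of them. Since polynomials are dense in $\cC(\sK)$, every translation belongs to $\cA$. Hence, so does every ANO of width one.
\end{proof}

An ANO of width one and depth $L$ with affine biases has $(d+3)(L+1)$ parameters. The next theorem bounds this number for spectral surrogates. The implied constants depend only on $d$.

\begin{theorem}\label{thm.params}
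Let $\sigma$ be curved and $\cC^4$ near $t_0$. Let
\[
H(u)=\sum_{k=1}^nF_k\Big(\int\phi_1u\,d\mu,\ldots,\int\phi_mu\,d\mu\Big)\psi_k,
\]
where $\phi_j$ and $\psi_k$ are polynomials of degree at most $D$, and $(F_1,\ldots,F_n)$ is computed from its arguments and real constants by at most $P\ge m+n$ additions and multiplications. Then $H\in\cA_L$ with $L=\mathcal O((P+D)^{2d+4})$.
\end{theorem}

\begin{proof}
Suppose that $g$ in~\eqref{eq.X} is a polynomial of degree at most $D'$. Replace the subtracted term $\sigma(t_0+\delta g/\kappa)$ by its Taylor polynomial of order four in $\delta$. This changes $X_\delta$ by $o(\delta)$, so~\eqref{eq.rw} still holds, and both biases are now polynomials of degree at most $4D'$. If an integral operator has a polynomial kernel of degree at most $D'$ in each argument, then its rank is $\mathcal O(D'^d)$, and all functions and densities in the proof of Lemma~\ref{lem.linear} are polynomials of degree at most $D'$. By Lemma~\ref{lem.bias}, such an operator belongs to $\cA_{L'}$ with $L'=\mathcal O(D'^{2d+3})$.

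Rewrite the multiplications in terms of squares, so that the computation has $N=\mathcal O(P)$ variables, two of which are spare. Choose points $p_1,\ldots,p_N\in\sK$ with distinct first coordinates. Store $z\in\R^N$ as the polynomial $v$ in the first coordinate, of degree less than $N$, with $v(p_i)=z_i$. Let $\Pi$ be the $L^2(\mu)$-orthogonal projection onto polynomials of degree at most $2N$, and retrieve $z_i$ as $(\Pi v)(p_i)$. Loading the input, applying a linear map to $z$, and forming the output are integral operators as above, with $D'=\max(D,2N)$. Constants are inserted by Lemma~\ref{lem.bias}.

To square $z_i$, put $z_i$ and $-z_i$ in the spare variables and apply $Q_\delta$. By~\eqref{eq.Q}, we have $(\Pi Q_\delta v)(p_j)=z_j+\kappa\delta z_j^2/2+o(\delta)$ for all $j$. The sum of the two spare values, divided by $\kappa\delta$, tends to $z_i^2$, and the other values tend to what they were. In total, we use $\mathcal O(P)$ operations of depth $\mathcal O(D'^{2d+3})$.
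\end{proof}

\subsection{A Second Construction: the ReLU Activation Function}

ReLU has only one nonzero slope, so~\eqref{eq.X} is not available. A single ReLU channel can only be clipped, and clipping destroys what it reads. We compute on sets of very small measure instead. The main difficulty is that the uniform norm sees these sets, so they must all be repaired by the end.

Let $\hat\sK$ be obtained from $\sK$ by attaching finitely many \emph{whiskers}. A whisker is a copy of $[0,1]$, with parameter $\tau$, whose end $\tau=0$ is glued to a \emph{base} in $\sK$. Its other end is its \emph{tip}. Whiskers may share a base, and they have measure zero. Functions on $\sK$ are extended to be constant along whiskers, unless we say otherwise. A \emph{program} starts from $v=u\in\sV$ and applies a fixed finite sequence of the following operations to $v=\bar v+v^\circ\in\cC(\hat\sK)$.
\begin{enumerate}
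\item[(a)] Replace $\bar v$ by $s\bar v+c$, where $s,c\in\R$.
\item[(b)] Replace $v$ by $\max(v,b)$ or $\min(v,b)$, where $b\in\cC(\hat\sK)$.
\item[(c)] For a whisker with tip $e$, a threshold $a\in\R$, and a multiplier $\lambda\ne0$, add $\lambda(v^\circ(e)-a)_+$ to $\bar v$. Then replace $v^\circ$ on this whisker by $\min(v^\circ,a+B(1-\tau))$.
\end{enumerate}
Here and below, $B$ is a positive constant, not the same at each occurrence, that is large compared with all states reached so far from inputs in $\sV$. In (c), we require $a+B\ge\norm{v^\circ}+1$.

\begin{lemma}\label{lem.whisker}
If the output of a program is within $\varepsilon$ of $G(u)$ on $\hat\sK$ for all $u\in\sV$, then some ReLU ANO of width one is within $2\varepsilon$ of $G$ on $\sV$.
\end{lemma}

\begin{proof}
For each whisker $i$, choose a continuous cutoff $\chi_i:\sK\to[0,1]$ that depends on a parameter $\eta\to0$. We require that the supports are disjoint and shrink to the respective bases, and that $\mu(\chi_i>0)/\mu_i\to1$, where $\mu_i=\mu(\chi_i=1)>0$. Let $\pi:\sK\to\hat\sK$ send $x$ to the point $\tau=\chi_i(x)$ of whisker $i$ if $\chi_i(x)>0$, and fix all other points. If $b\in\cC(\hat\sK)$ has restriction $b_i$ to whisker $i$, then
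\[
b_\eta=b|_\sK+\sum_i\big(b_i\circ\chi_i-b_i(0)\big)
\]
is continuous and equals $b\circ\pi+o(1)$.

We construct networks whose states satisfy $v_\eta=v\circ\pi+o(1)$ after each operation, uniformly in $x$ and $u$. This holds initially by equicontinuity, and it implies $\bar v_\eta\to\bar v$. Operation (a) is an affine layer, and (b) is one ReLU layer with $b_\eta$ in place of $b$.

For (c) on whisker $i$, let $b=a+B(1-\tau)$ on that whisker and $b=a+B$ elsewhere. Put $s=-\mu_i/\lambda$ and $q=(S_sv_\eta-b_\eta)_+$. We apply the layer
\[
S_{1/s}\min(S_sv_\eta,b_\eta)=v_\eta-q+\bar q-\bar q/s.
\]
As $s\to0$, we have $q=(v^\circ-b)_+\circ\pi+o(1)$. For small $\eta$, $q$ vanishes wherever $\chi_i=0$. Therefore $\bar q=\mu_i\big((v^\circ(e)-a)_++o(1)\big)$, and the layer carries out (c) up to $o(1)$. Finally, $G(u)\circ\pi=G(u)+o(1)$ because $G(\sV)$ is equicontinuous.
\end{proof}

\begin{theorem}\label{thm.relu}
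ReLU ANOs of width one uniformly approximate every continuous operator $G:\sV\to\cC(\sK)$.
\end{theorem}

\begin{proof}
By equicontinuity, there are $\Lambda>0$ and $x_1,\ldots,x_n\in\sK$ such that the $\Lambda$-Lipschitz function
\[
g_u(x)=\max_k\big(G(u)(x_k)-\Lambda\abs{x-x_k}\big)
\]
is within $\varepsilon$ of $G(u)$ for all $u\in\sV$. We construct a program whose output is within $2\varepsilon$ of $g_u$, which is enough by Lemma~\ref{lem.whisker}.

Fix $x_0\in\sK$, and define continuous functionals of $u$ by $t=\bar g_u$ and $\omega=g_u(x_0)-t$. Choose levels $a_j=a_0+j\varepsilon$, an integer $N$, and a constant $C$ such that $a_1\le\omega\le a_N$ and $t\le\omega+C$ on $\sV$. Let $\theta_j$ equal $1$ for $\omega\le a_j$, equal $0$ for $\omega\ge a_{j+1}$, and be linear in $\omega$ in between. Put
\[
z_j=\theta_jt+(1-\theta_j)(\omega+C).
\]
Then $\omega+C=z_0\ge z_1\ge\cdots\ge z_N=t$, and $z_j=z_{j+1}$ whenever $\omega\le a_j$. Choose $\lambda>0$ with $z_j-z_{j+1}\le\lambda\varepsilon$ on $\sV$, and set
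\[
c_j=\min(\omega,a_j)+(z_j-z_{j+1})/\lambda,\qquad0\le j<N.
\]
By considering $\omega\le a_j$ and $\omega>a_j$ separately, we find that
\begin{equation}\label{eq.sweep}
\lambda(c_j-a_j)_+=z_j-z_{j+1}.
\end{equation}

\emph{Step 1: computing.} To write on a whisker, negate $\bar v$, clip $v$ to $[-b,b]$, and negate $\bar v$ again, where $b=B(1-2\tau)_+$ on that whisker and $b=B$ elsewhere. This sets $v^\circ=\bar v$ on the outer half of the whisker and changes nothing off the whisker. Operation (c) adds a multiple of $v^\circ(e)_+$ to $\bar v$ if the threshold is zero. With a very negative threshold and a correction by (a), it adds a multiple of $v^\circ(e)$.

We first write the initial mean $\bar u$ on sufficiently many whiskers. An untouched whisker with base $x$ has $v^\circ(e)=u(x)-\bar u$. Reading each whisker at most once, we can therefore form any affine function of finitely many samples of $u$ in $\bar v$, and write it on a new whisker. We can then form any linear combination of the positive parts of such functions, and write it too. By~\eqref{eq.H} and Lemma~\ref{lem.ridge}, these combinations approximate every continuous functional on $\sV$.

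In this way, we store the numbers $G(u)(x_1),\ldots,G(u)(x_n)$, $g_u(x_0)$, and $t+c_0,\ldots,t+c_{N-1}$ on the outer halves of \emph{storage whiskers} based at $x_0$. We call the last $N$ of these the \emph{sweep whiskers}. The rest of the program is Lipschitz in the uniform norm, with a constant that depends only on $n$, $N$, and $\lambda$. Up to an arbitrarily small additional error, we may thus assume that the stored values are exact.

\emph{Step 2: forming $g_u$ up to a constant.} In this step, we follow a function $Y$ that differs from $v$ by a constant, starting with $Y=v^\circ$. Suppose that $Y=r$ at the tip of a storage whisker. Set $\bar v$ to zero and then to $-v^\circ(e)$, as in Step~1. This damages only that whisker, and now $v=Y-r$. Operation (b) then replaces $Y$ by $\max(Y,r+b)$ or $\min(Y,r+b)$.

We do this for $k=1,\ldots,n$ with $r=G(u)(x_k)$ and $b=-\Lambda\abs{x-x_k}$. For $k=1$ we take both the maximum and the minimum, and for $k>1$ only the maximum. On storage whiskers, we modify $b$ continuously so that on the outer half it is $-B$ for a maximum and $B$ for a minimum. The unread values are preserved, and at the end $Y=g_u$ off the storage whiskers.

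Next, read $r=g_u(x_0)$ and clip $Y$ to $[r-b,r+b]$. Here $b=\Lambda\abs{x-x_0}$, except that $b=B(2\tau-1)_+$ on the sweep whiskers. Since $g_u$ is $\Lambda$-Lipschitz, we now have $Y=g_u$ off the sweep whiskers. On sweep whisker $j$, the function $Y$ lies between $r$ and $t+c_j$, and it equals $t+c_j$ at the tip $e_j$. As $v^\circ=Y-t$, this gives
\begin{equation}\label{eq.bounds}
\min(\omega,a_j)\le v^\circ\le\omega+\varepsilon\quad\text{on sweep whisker }j,
\end{equation}
and $v^\circ(e_j)=c_j$. Also $\bar v=t-r=-\omega$, so operation (a) makes $\bar v=z_0$.

\emph{Step 3: correcting the mean and repairing the sweep whiskers.} For $j=0,\ldots,N-1$, starting from $\bar v=z_j$, we do two things. First, apply (c) to sweep whisker $j$ with threshold $a_j$ and multiplier $-\lambda$. By~\eqref{eq.sweep}, this makes $\bar v=z_{j+1}$, and it preserves~\eqref{eq.bounds}. Second, negate $\bar v$, take the maximum with $-C-b$, and negate $\bar v$ again. Here $b=\Lambda\abs{x-x_0}$, except that $b=B\tau$ on the sweep whiskers with index larger than $j$.

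Off the sweep whiskers, $v^\circ=g_u-t\ge\omega-b\ge z_{j+1}-C-b$, so the maximum changes nothing there. In particular, the mean is unchanged, and the effect is to replace $v^\circ$ by $\max(v^\circ,z_{j+1}-C-b)$. This preserves~\eqref{eq.bounds} and the values at the later tips. On sweep whisker $j$, we obtain
\[
v^\circ\ge\max\big(\min(\omega,a_j),\,z_{j+1}-C\big)\ge\omega-2\varepsilon,
\]
because $z_{j+1}-C=\omega$ when $\omega\ge a_{j+2}$. Later operations do not decrease $v^\circ$ on this whisker.

At the end, $\bar v=z_N=t$. Hence $v=g_u$ off the sweep whiskers, and $\abs{v-g_u(x_0)}\le2\varepsilon$ on them.
\end{proof}

Step~3 enlarges the set of inputs on which the output is correct by one slab at a time. It is inspired by the way max-min strings are extended in~\cite{hanin}.

\subsection{Universality and Minimal Width}

We call $\sigma$ \emph{piecewise $\cC^2$} if it is continuous and is $\cC^2$ outside a set that has finitely many points in each bounded interval. A class of networks is \emph{universal} if it uniformly approximates every continuous operator on every compact set of inputs. The two constructions together cover all such activation functions.

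\begin{theorem}\label{thm.main}
Let $\sigma$ be piecewise $\cC^2$. The ANOs of width one are universal if and only if $\sigma$ is not affine. If $\sigma$ is curved, or is non-affine and strictly monotone, then they remain universal when all biases are affine.
\end{theorem}

\begin{proof}
An affine $\sigma$ produces only affine operators. For curved $\sigma$, both statements follow from~\eqref{eq.H}, Theorem~\ref{thm.deeponet}, and Lemma~\ref{lem.bias}.

If $\sigma$ is not curved, then $\sigma''=0$ on each of its pieces, so a non-affine $\sigma$ has a kink between two different slopes. Zooming in on the kink, reflecting, and rescaling produces $\sigma_\rho(t)=\max(t,\rho t)$ on any bounded interval, for some $\rho\in[-1,1)$. If a function $\tau$ is a locally uniform limit of compositions of $\sigma_\rho$ and affine maps of $\R$, then $v\mapsto\tau\circ v$ belongs to $\cA$, and we may use $\tau$ as the activation function.

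If $0\le\rho<1$, then the iterates of $\sigma_\rho$ converge to ReLU. If $\rho<0$, take $B\in\eta\mathbb N$ and $t\ge-B$, and apply $s\mapsto c+\sigma_\rho(s-c)$ successively for $c=-B+\eta,-B+2\eta,\ldots,0$. After the step with parameter $c$, the value is $t$ if $t\ge c$, and it lies in $[c,c+\eta]$ otherwise. The result is within $\eta$ of $t_+$. In both cases, Theorem~\ref{thm.relu} gives universality.

If $\sigma$ is strictly monotone, then $0<\rho<1$ and $\sigma_\rho^{-1}(t)=-\sigma_\rho(-t)/\rho$. As in~\cite{duan}, compositions of $\sigma_\rho^{\pm1}$ and affine maps give every increasing piecewise linear function with finitely many pieces and slopes in $\rho^{\mathbb Z}$. These approximate the curved function $e^t$ on bounded intervals, so affine biases suffice.
\end{proof}

Implementations of FNOs usually keep the biases constant and supply the position by taking $(u(x),x)$ as the input~\cite{lls}. Theorem~\ref{thm.main} also settles this variant, as well as the vector-valued one. Below, networks have at least one hidden layer.

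\begin{corollary}\label{cor.width}
Let $\sigma$ be piecewise $\cC^2$ and non-affine.
\begin{enumerate}
\item For operators from $\cC(\sK;\R^p)$ to $\cC(\sK;\R^r)$, the least width at which ANOs are universal is $\max(p,r)$.
\item Let $\sigma$ be strictly monotone. For scalar functions, the least width at which ANOs with constant biases and input $(u(x),x)$ are universal is $d+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. View the inputs as functions on $p$ disjoint copies of $\sK$. By~\cite{chen}, it is enough to treat operators that depend continuously on $mp$ samples $u_i(x_j)$. Choose linearly independent $f_{ij}\in\cC(\sK)$. Use Theorem~\ref{thm.main} to approximate $\sum_ju_i(x_j)f_{ij}$ in channel $i$, and add the channels. Each output component is a continuous operator of this sum, so it can be approximated in its own channel. Unequal depths are padded by approximate identities.

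For the lower bound, fix $\phi\ne0$ with mean zero. If the width is less than $p$, then the first layer takes the same value at $0$ and at $\phi\mathbf e$ for some unit vector $\mathbf e$. Thus, $\phi\mathbf e\mapsto\abs{\mathbf e}$ cannot be approximated for $\abs{\mathbf e}\le1$. If the width is less than $r$, then some unit vector $\mathbf n$ is orthogonal to the range of the last matrix $\mathbf W$, and $\mathbf n\cdot(\Psi(u)-\Psi(u'))$ is always a constant function. This rules out any operator whose range contains $0$ and $\phi\mathbf e_1,\ldots,\phi\mathbf e_r$.

2. Carry $x$ in $d$ channels by approximate identities, and use them to supply the affine biases of Theorem~\ref{thm.main}. The lower bound is the argument of~\cite{johnson}. For $u=0$, an ANO of width at most $d$ is an ordinary NN in the variable $x$. After padding and an arbitrarily small perturbation of the weights, it is a non-constant affine function of a continuous injection $\R^d\to\R^d$. By invariance of domain, its maximum over any ball is attained on the boundary. Hence, it cannot approximate $-\abs{x-x_0}^2$ for an interior point $x_0$ of $\sK$.
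\end{proof}

\section{Conclusion}
We have shown that depth alone makes a neural operator universal: one channel and one spatial average per layer are enough for every non-affine, piecewise $\cC^2$ activation function (see Theorem~\ref{thm.main}). The number of sensors, which~\cite{yu} removes from the width by truncation, can instead be moved into the depth without any discontinuity. For curved non-polynomial activation functions this exchange is optimal up to a constant factor, both in the worst case (see Corollary~\ref{cor.rate}) and for each individual functional (see Theorem~\ref{thm.simulate}).

The linear depth bounds use general bias functions and do not count the parameters in them, so they are consistent with the curse of parametric complexity~\cite{curse}. Parameters are counted only in Theorem~\ref{thm.params}, and none of our results bounds the size of the weights. We also do not know whether one ReLU channel is universal with affine biases, or whether Theorem~\ref{thm.lower} is sharp in the number of modes.

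\end{document}
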